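# Strong Convergence of the Halpern–Tseng Method for Pseudomonotone Variational Inequalities: A Short Proof of a Corrected Theorem, and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang, Liu and Yan state that an adaptive Halpern–Tseng method converges strongly for every solvable Lipschitz pseudomonotone variational inequality in a 2-uniformly convex, uniformly smooth Banach space. We show that this statement is false: it fails in $\ell^2$ for an explicit operator and a suitable admissible sequence of weights. Under their hypotheses, we give a short proof of a necessary and sufficient condition for the asserted convergence. The condition holds if the operator is monotone or sequentially weakly continuous, and in finite dimensions. The proof needs no case distinction and no auxiliary lemma on real sequences, and it doubles the range of the step parameter.

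**Keywords:** pseudomonotone variational inequality, Tseng's method, Halpern iteration, Banach space, counterexample

## 1 Introduction

Consider a real Banach space $E$, a nonempty closed convex set $C\subseteq E$ and an operator $F:E\to E^*$. We write $\Gamma$ for the set of points $z\in C$ that solve the variational inequality

$$\langle Fz,w-z\rangle\ge 0\qquad\forall w\in C. \tag{1.1}$$

For a monotone $L$-Lipschitz operator on a Hilbert space with $\Gamma\neq\emptyset$, Tseng's iteration [13]

$$y_n=P_C(x_n-\tau Fx_n),\qquad x_{n+1}=y_n+\tau(Fx_n-Fy_n),\qquad 0<\tau<1/L, \tag{1.2}$$

converges weakly to a solution. Shehu [11] carried (1.2) to 2-uniformly convex, uniformly smooth spaces. Still for monotone $F$, he obtained strong convergence by adding a Halpern step

$$Jx_{n+1}=\alpha_nJx_1+(1-\alpha_n)Jz_n, \tag{1.3}$$

where $J$ is the duality mapping and $z_n$ is the output of Tseng's step.

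For pseudomonotone $F$ in infinite dimensions, some weak continuity is usually assumed. Vuong [14], Boţ, Csetnek and Vuong [4], and Tan and Qin [12] all take $F$ to be sequentially weakly continuous. In 2023, Chang, Liu and Yan [5, Theorem 3.8] stated, with no such assumption, that an adaptive form of (1.3) converges strongly to the generalized projection $\Pi_\Gamma x_1$. However, their display (3.15) replaces $\langle Fx_{n_k},x-x_{n_k}\rangle$ by $\langle Fx,x-x_{n_k}\rangle$. Monotonicity justifies this step, but pseudomonotonicity does not.

**The theorem of [5] is false as stated, so it cannot be proved at full strength.** Theorem 3.11 below is a counterexample. Theorem 3.7 says exactly when the conclusion does hold under the hypotheses of [5]. Corollary 3.8 recovers the conclusion for monotone operators, for sequentially weakly continuous operators, and in finite dimensions.

The closest convergence proofs are those of [5, 11, 12]. Ours is simpler in three places.

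1. One identity, (2.1), handles both the Tseng step and the Halpern step. The auxiliary functional $V$ of [5] and its subgradient inequality are not needed.
2. Weak cluster points are tested against one fixed ball. This replaces the sequences of tolerances, indices and perturbed points in Vuong's argument [14, 4, 12], on which it is based. Testing against a ball is familiar from quasiconvex subgradient methods [7].
3. The proof in [5] has two cases and uses two lemmas on real sequences, one of them Maingé's [8]. The proof in [12] avoids the cases by citing a lemma of Saejung and Yotkaew [10]. We keep only Maingé's idea of returning to the last bad index. We call an index bad when the error fails to drop by $\varepsilon\alpha_n$. There are always infinitely many such indices, so neither the cases nor these lemmas are needed.

## 2 Preliminaries

Let $E$ be 2-uniformly convex and uniformly smooth. We use the following standard facts (see [1]). The space $E$ is reflexive. The normalized duality mapping $J:E\to E^*$, determined by $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$, is a bijection and is uniformly continuous on bounded sets. Its inverse is the duality mapping of $E^*$. We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence.

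Put

$$\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2 .$$

The function $\phi(\cdot,y)$ is convex and continuous, hence weakly lower semicontinuous. By definition,

$$\phi(p,x)-\phi(y,x)=\|p\|^2-\|y\|^2+2\langle Jx,y-p\rangle . \tag{2.1}$$

In particular, this difference is an affine function of $Jx$.

**Lemma 2.1** [16, 2] There are constants $\mu\ge1$ and $k>0$ such that

$$\frac1\mu\|x-y\|^2\le\phi(x,y)\le 2k^2\|Jx-Jy\|^2\qquad\forall x,y\in E. \tag{2.2}$$

The upper bound is the 2-uniform smoothness inequality of $E^*$,

$$\|f+g\|^2\le\|f\|^2+2\langle g,J^{-1}f\rangle+2k^2\|g\|^2,$$

written for $f=Jx$ and $g=Jy-Jx$. Thus $k$ is the smoothness constant of $E^*$, which is how it is used in [5, (3.6)]. In a Hilbert space, $\mu=1$ and $k=1/\sqrt2$.

**Lemma 2.2** [1] Let $K\subseteq E$ be nonempty, closed and convex, and let $x\in E$. Then $\phi(\cdot,x)$ has a unique minimizer $y=\Pi_Kx$ on $K$, and $\langle Jx-Jy,y-w\rangle\ge0$ for all $w\in K$.

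**Definition 2.3** An operator $F:E\to E^*$ is *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y\in E$. It is *pseudomonotone* if, for all $x,y\in E$,

$$\langle Fx,y-x\rangle\ge0\ \Longrightarrow\ \langle Fy,y-x\rangle\ge0 .$$

**Lemma 2.4** (Minty's lemma; see [6]) Let $F$ be continuous and pseudomonotone, and let $z\in C$. Then $z\in\Gamma$ if and only if $\langle Fw,w-z\rangle\ge0$ for all $w\in C$. In particular, $\Gamma$ is closed and convex.

**Proof.** Necessity is pseudomonotonicity. For sufficiency, replace $w$ by $z+t(w-z)$, divide by $t$ and let $t\downarrow0$. ∎

## 3 Main Results

The assumptions and the algorithm are those of [5].

**Assumption 3.1** $E$ is a real 2-uniformly convex, uniformly smooth Banach space with constants $\mu,k$ as in (2.2), and $C\subseteq E$ is nonempty, closed and convex.

**Assumption 3.2** The operator $F$ is pseudomonotone on $E$ and has Lipschitz constant $L$.

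**Assumption 3.3** $\Gamma\ne\emptyset$.

**Algorithm 3.4** Choose $x_1\in E$, $m>0$, $\lambda_1>0$, $\theta\in(0,1)$ and weights $\{\alpha_n\}\subset(0,1)$. For $n\ge1$, put $\tau_n=m/\lambda_n$ and perform the following steps.

**Step 1**
$$y_n=\Pi_CJ^{-1}(Jx_n-\tau_nFx_n). \tag{3.1}$$

**Step 2**
$$Jz_n=Jy_n+\tau_n(Fx_n-Fy_n), \tag{3.2}$$
$$\lambda_{n+1}=\max\Big\{\lambda_n,\ \frac{2\mu k\|Fx_n-Fy_n\|}{\theta\|x_n-y_n\|}\Big\}\qquad(0/0:=0). \tag{3.3}$$

**Step 3**
$$Jx_{n+1}=\alpha_nJx_1+(1-\alpha_n)Jz_n. \tag{3.4}$$

In [5] the algorithm stops if $y_n=x_n$, in which case $x_n\in\Gamma$. We let it continue. This does not affect any run that never stops.

The sequence $\{\lambda_n\}$ is nondecreasing and bounded by $\max\{\lambda_1,2\mu kL/\theta\}$. Hence $\lambda_{n+1}/\lambda_n\to1$, and $\{\tau_n\}$ has a positive limit. Applying Lemma 2.2 to (3.1) and substituting (3.2), we get

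$$\tau_n\langle Fy_n,y_n-w\rangle\le\langle Jx_n-Jz_n,y_n-w\rangle\qquad\forall w\in C. \tag{3.5}$$

Set

$$p=\Pi_\Gamma x_1,\qquad a_n=\phi(p,x_n),\qquad b_n=\phi(p,x_1)-\phi(x_{n+1},x_1),$$

and note that $b_n\le a_1$.

**Lemma 3.5** Let Assumptions 3.1–3.3 hold and $0<m<\sqrt{2\mu}/\theta$. There is $c>0$ such that, for all large $n$,

$$a_{n+1}\le(1-\alpha_n)\big(a_n-c\|x_n-y_n\|^2\big)+\alpha_nb_n. \tag{3.6}$$

Moreover, $\{x_n\}$ is bounded.

**Proof.** By (3.5) and Lemma 2.4, $\langle Jx_n-Jz_n,y_n-p\rangle\ge0$. Using (2.1) with $y=y_n$, and then (2.2), (3.2) and (3.3), we obtain

$$\phi(p,z_n)\le a_n-\phi(y_n,x_n)+\phi(y_n,z_n)\le a_n-\Big(\frac1\mu-\frac{m^2\theta^2}{2\mu^2}\,\frac{\lambda_{n+1}^2}{\lambda_n^2}\Big)\|x_n-y_n\|^2 .$$

The bracket has a positive limit, so it eventually exceeds some $c>0$. Next, (2.1) with $y=x_{n+1}$ and (3.4) give

$$a_{n+1}=\alpha_nb_n+(1-\alpha_n)\big(\phi(p,z_n)-\phi(x_{n+1},z_n)\big).$$

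Since $\phi\ge0$, (3.6) follows. Thus $a_{n+1}\le\max\{a_n,a_1\}$ for large $n$, and $\{x_n\}$ is bounded by (2.2). ∎

**Lemma 3.6** Let Assumptions 3.1–3.3 hold. If $Jx_n-Jz_n\to0$ and $y_n\rightharpoonup z\notin\Gamma$ along a subsequence, then $Fy_n\to0$ along that subsequence.

**Proof.** All indices belong to the subsequence. Since $z\in C$, Lemma 2.4 gives $w\in C$ with $\langle Fw,z-w\rangle>0$. As $F$ is continuous and $\{y_n\}$ is bounded, there is $\delta>0$ such that, for all large $n$,

$$\langle Fv,y_n-v\rangle\ge0\quad\text{whenever }\|v-w\|\le\delta .$$

By pseudomonotonicity, $\langle Fy_n,v-w\rangle\le\langle Fy_n,y_n-w\rangle$ for these $v$. Taking the supremum over $v$ and using (3.5), we find

$$\delta\|Fy_n\|\le\langle Fy_n,y_n-w\rangle\le\tau_n^{-1}\langle Jx_n-Jz_n,y_n-w\rangle\to0 .\qquad∎$$

**Theorem 3.7** Let Assumptions 3.1–3.3 hold, $0<m<\sqrt{2\mu}/\theta$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For the sequences of Algorithm 3.4, the following are equivalent:

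(i) $x_n\to\Pi_\Gamma x_1$;

(ii) whenever $y_n\rightharpoonup z$ and $Fy_n\to0$ along a subsequence, $z\in\Gamma$.

**Proof.** If (i) holds, then $a_n\to0$, so $x_n-y_n\to0$ by (3.6). Hence $y_n\to p$, which gives (ii).

Assume (ii), fix $\varepsilon>0$, and let

$$I=\{n:\ a_{n+1}>a_n-\varepsilon\alpha_n\}.$$

This set is infinite, because $a_n\ge0$ and $\sum\alpha_n=\infty$. For large $n\in I$, (3.6) gives

$$0\le(1-\alpha_n)\,c\,\|x_n-y_n\|^2\le\alpha_n(b_n+\varepsilon-a_n)\le\alpha_n(a_1+\varepsilon). \tag{3.7}$$

So $x_n-y_n\to0$ along $I$. Then $Jx_n-Jy_n$, $Jz_n-Jy_n$ and $Jx_{n+1}-Jz_n$ tend to $0$ along $I$, by the uniform continuity of $J$ on bounded sets, by (3.2) and by (3.4), respectively. By (2.2), also $x_{n+1}-y_n\to0$ along $I$.

Lemma 3.6 and (ii) now show that every weak subsequential limit of the bounded sequence $\{x_{n+1}\}_{n\in I}$ lies in $\Gamma$. Since $p$ minimizes the weakly lower semicontinuous function $\phi(\cdot,x_1)$ on $\Gamma$, it follows that $\limsup_{n\in I}b_n\le0$. For large $n\in I$ we have $a_n\le b_n+\varepsilon$ by (3.7), and hence $a_{n+1}\le b_n+\varepsilon$ by (3.6). Therefore

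$$\limsup_{n\in I}a_{n+1}\le\varepsilon .$$

For $n\notin I$ we have $a_{n+1}<a_n$. So for every large $n$ we have $a_{n+1}\le a_{i+1}$, where $i$ is the last element of $I$ not exceeding $n$. As $i\to\infty$ with $n$, we get $\limsup_n a_n\le\varepsilon$. Since $\varepsilon$ was arbitrary, $x_n\to p$ by (2.2). ∎

The range of $m$ in [5] is $0<m<\sqrt{2\mu}/(2\theta)$, half of the range above.

**Corollary 3.8** Under the hypotheses of Theorem 3.7, $x_n\to\Pi_\Gamma x_1$ provided that

$$v_j\in C,\quad v_j\rightharpoonup z,\quad Fv_j\to0\quad\Longrightarrow\quad z\in\Gamma. \tag{3.8}$$

Condition (3.8) holds in each of the following cases:

(a) $F$ is monotone;

(b) $\|Fz\|\le\liminf\|Fv_j\|$ whenever $v_j\rightharpoonup z$ in $C$ (a condition used, for example, in [15]);

(c) $F$ is sequentially weak-to-weak continuous on $C$, which is automatic if $\dim E<\infty$.

**Proof.** Condition (3.8) implies (ii). In case (a), for $w\in C$ we have $\langle Fw,w-v_j\rangle\ge\langle Fv_j,w-v_j\rangle\to0$, so $z\in\Gamma$ by Lemma 2.4. In case (b), $Fz=0$. Finally, (c) implies (b), since the norm is weakly lower semicontinuous. ∎

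This completes the convergence proof. It remains to show that (ii) can fail under the hypotheses of [5]. In the example below, Tseng steps move a point weakly towards $0$ while keeping at least half of its norm. There $F$ is so small that Halpern steps can carry the point halfway back to $x_1$. The two phases then alternate forever.

Positive multiples of skew operators are known to be pseudomonotone; see [3] and [4, Example 2.1]. The operator $M$ below is an instance of the positive commutator method [9].

**Example 3.9** Let $E=C=\ell^2$, with standard basis $e_1,e_2,\dots$ and closed unit ball $B$. For $x=\sum\xi_je_j$, put

$$x'=x-\xi_1e_1,\qquad q(x)=\sum_{j\ge1}2^{-j}\xi_j^2 .$$

A bounded sequence $\{v_i\}$ tends weakly to $0$ if and only if $q(v_i)\to0$. Define linear operators by

$$We_j=\sqrt{1-2^{-j}}\;e_{j+1},\qquad A=W-W^*,\qquad M=\mathrm{Id}-\tfrac14(W+W^*).$$

Then $\|A\|\le2$, the operator $M$ is self-adjoint with $\frac12\mathrm{Id}\le M\le\frac32\mathrm{Id}$, and

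$$\langle Ax,x\rangle=0,\qquad\langle Mx,Ax\rangle=-\tfrac14\big(\|Wx\|^2-\|W^*x\|^2\big)=-\tfrac14q(x). \tag{3.9}$$

In particular, $A$ is injective. Let $Px=x/\max\{1,\|x\|\}$ be the projection onto $B$, and set

$$g(x)=q(x')+\xi_1^2\max\big\{0,\tfrac1{12}-\|x'\|\big\},\qquad Fx=\tfrac1{400}\,g(Px)\,APx .$$

For $x\ne0$ we have $0<g(x)\le q(x)$. Hence

$$Fx=t(x)Ax,\qquad\text{where } t(0)=0\ \text{ and }\ 0<t(x)\le\tfrac1{400}q(x)\ \text{ for }x\ne0. \tag{3.10}$$

Assumptions 3.1–3.3 hold, with $\mu=1$ and $k=1/\sqrt2$, for the following reasons.

- On $B$, the function $g$ is 2-Lipschitz and at most $\frac12$, so $x\mapsto g(x)Ax$ is 5-Lipschitz there. As $P$ is nonexpansive, $F$ is $\frac1{80}$-Lipschitz on $\ell^2$.
- If $\langle Fx,y-x\rangle\ge0$, then $\langle Ax,y-x\rangle\ge0$. By (3.9), $\langle Fy,y-x\rangle=t(y)\langle Ax,y-x\rangle\ge0$. So $F$ is pseudomonotone.
- $\Gamma=\{x:Fx=0\}=\{0\}$.

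Take $x_1=e_1$, $m=\lambda_1=1$ and $\theta=\frac12$. Then $m<\sqrt2=\sqrt{2\mu}/(2\theta)$, as [5] requires. Since $2\mu kL/\theta<1$, we have $\lambda_n=1$ for all $n$. Algorithm 3.4 becomes $y_n=x_n-Fx_n$ and $x_{n+1}=S_{\alpha_n}x_n$, where

$$Tx=x-F(x-Fx),\qquad S_\alpha x=\alpha e_1+(1-\alpha)Tx .$$

**Lemma 3.10** In Example 3.9, $T(B)\subseteq B$. If $0\neq x\in B$, then $\|T^nx\|\ge\frac12\|x\|$ for all $n$, and a subsequence of $\{T^nx\}$ tends weakly to $0$.

**Proof.** Let $x\in B$ and $y=x-Fx$. Then $Tx=x-Fy$ and $\|Fx-Fy\|\le\frac1{80}\|Fx\|$. Since $\langle y,Fy\rangle=0$,

$$\|Tx\|^2=\|x\|^2-\|Fx\|^2+\|Fx-Fy\|^2\le\|x\|^2-\tfrac12\|Fx\|^2 . \tag{3.11}$$

Thus $T(B)\subseteq B$. We also have $\|y\|\le2$, $\|Fy\|\le4t(y)$ and $\|Fx\|\le2\|Fy\|$. Put $\Phi(x)=\langle Mx,x\rangle$. By (3.9) and (3.10),

$$\begin{aligned}\Phi(Tx)-\Phi(x)&\ge-2\langle My,Fy\rangle-2\langle MFx,Fy\rangle\\&\ge\tfrac12t(y)q(y)-96\,t(y)^2\\&\ge\tfrac14t(y)q(y)\ \ge\ \tfrac1{16}\,q(y)\,\|Tx-x\|.\end{aligned} \tag{3.12}$$

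Now let $x\neq0$ and $u_n=T^nx$. By (3.12),

$$\|u_n\|^2\ge\tfrac23\Phi(u_n)\ge\tfrac23\Phi(x)\ge\tfrac13\|x\|^2,$$

which gives the lower bound. By (3.11), $Fu_n\to0$. Hence $\sum\|u_{n+1}-u_n\|=\infty$, for otherwise $\{u_n\}$ would converge to a nonzero point at which $F$ vanishes. On the other hand, $\Phi$ is bounded on $B$, so (3.12) gives

$$\sum_n q(u_n-Fu_n)\,\|u_{n+1}-u_n\|<\infty .$$

Therefore $q(u_n-Fu_n)\to0$ along a subsequence, and $u_n\rightharpoonup0$ along it. ∎

**Theorem 3.11** In Example 3.9, there are weights $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$ such that $y_n\ne x_n$ for all $n$, and $\langle x_n,e_1\rangle>\frac13$ for infinitely many $n$. Thus the algorithm never stops and does not converge, even weakly, to the unique solution $0$. In particular, [5, Theorem 3.8] is false.

**Proof.** For $\alpha\in[0,1]$, the map $S_\alpha$ sends $B$ into $B$. Let $U=\{x\in B:\langle x,e_1\rangle>\frac13\}$. Fix $x\in U$ and an integer $N\ge1$, and put $\alpha=1-2^{-1/N}$. We construct a finite block of steps leading from $x$ back to $U$.

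By Lemma 3.10, there are points $v_i=T^{l_i}x\rightharpoonup0$ with $\|v_i\|\ge\frac16$. For fixed $b\in[\frac12,1]$, put

$$w_i(b)=bv_i+(1-b)e_1\in B.$$

Then $w_i(b)'=bv_i'\rightharpoonup0$ and $\liminf_i\|bv_i'\|\ge\frac1{12}$. Both terms of $g(w_i(b))$ therefore tend to $0$. Hence $Fw_i(b)\to0$ and $Tw_i(b)-w_i(b)\to0$, so that

$$S_\alpha w_i(b)-w_i\big((1-\alpha)b\big)\to0\qquad(i\to\infty).$$

Since $S_\alpha$ is Lipschitz and $(1-\alpha)^N=\frac12$, induction on $j$ gives

$$S_\alpha^jv_i-w_i\big((1-\alpha)^j\big)\to0\qquad(j=0,1,\dots,N).$$

Thus $\langle S_\alpha^jv_i,e_1\rangle\to1-(1-\alpha)^j$. This limit is positive for $j\ge1$ and equals $\frac12$ for $j=N$.

Fix a large $i$. Then $l_i$ steps with weight $0$, followed by $N$ steps with weight $\alpha$, lead from $x$ to a point of $U$, and none of the iterates is $0$. These finitely many iterates depend continuously on the weights, and $U$ is relatively open in $B$. So both properties persist when the weight $0$ is replaced by a sufficiently small $\beta\in(0,\alpha)$. This is the required block.

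Starting from $x_1=e_1\in U$, concatenate such blocks for $N=1,2,\dots$. The weights in block $N$ lie in $(0,1-2^{-1/N}]$, so $\alpha_n\to0$. By Bernoulli's inequality their sum is at least $N(1-2^{-1/N})\ge\frac12$, so $\sum\alpha_n=\infty$. Every block ends in $U$. Finally, $x_n\ne0$ for all $n$, so $x_n-y_n=Fx_n\ne0$. ∎

**Remark 3.12** The weights in Theorem 3.11 are built for the example. We do not decide whether (3.8) can be dropped for particular weights, such as $\alpha_n=1/(n+1)$.
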